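# How many false selections must Tree-based Orthogonal Matching Pursuit make?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based Orthogonal Matching Pursuit (TOMP) searches only $d$ levels below the nodes it has already selected. We study how often it must select a node outside the support, for the best $M\times N$ sensing matrix and the worst noiseless $K$-sparse signal on a complete binary tree with $L$ levels. The relaxation parameter is positive, and ties count against the algorithm. If $K\ge 2^{d+1}L$, avoiding false selections requires rank $N$, so no compression is possible. If comparisons carry an arbitrarily small relative tolerance, the optimal number of false selections is $(1+o(1))K/\log_2(M/K)$, provided that $L=o(K)$, $d+\log L=o(\log(M/K))$ and $K<M\le 2^{-d-6}N$. The lower bound holds for every matrix, and sparse binary matrices attain it. We also give a counterexample to the published coherence guarantee for TOMP with its suggested limit of $M/2$ selected columns.

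*Keywords:* Compressed Sensing; Sparse-tree prior; Orthogonal Matching Pursuit; False selection; Lower bound

## 1. Introduction

When the non-zero coefficients of a signal form a rooted tree, a greedy algorithm can save work by searching only near the part of the tree it has found. TOMP [1,2] and the related pursuit in [3] are built on this idea.

Bui, La and Do [1] state that TOMP recovers every signal in their sparse-tree model under a cumulative coherence condition. Their argument is that each selection is correct. This paper asks what guarantee of that kind is possible when the matrix can be chosen freely.

We obtain three results for noiseless signals on a complete binary tree with $L$ levels and $N=2^L-1$ nodes. The relaxation parameter is positive throughout, and ties count against the algorithm.

1. The coherence guarantee fails under the stopping rule suggested in [1] (Proposition 5.1). Moreover, for $K\ge2^{d+1}L$, no matrix with $M<N$ makes every selection correct (Theorem 5.5).
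2. For fixed $d$, there are binary matrices with $O(K\log^3N)$ rows on which TOMP recovers every signal whose support is a rooted subtree of at most $K$ nodes. No decay of the coefficients is needed (Theorem 5.3).
3. With any positive tolerance in the comparisons, and in the range stated in the abstract, the best possible worst-case number of false selections is
$$(1+o(1))\,\frac{K}{\log_2(M/K)}$$
(Theorem 5.10).

Thus, in that range, limiting the false selections to $\varepsilon K$ costs $K\,2^{(1+o(1))/\varepsilon}$ measurements. Ordinary Orthogonal Matching Pursuit (OMP) ignores the tree and makes no false selection with $O(K^2\log N)$ measurements.

Section 2 reviews earlier work. Sections 3 and 4 define the model and the algorithm. Section 5 contains the analysis, Section 6 discusses its scope, and Section 7 concludes.

## 2. Background

### 2.1. The sparse inverse problem

We observe $b=Ax$, where $A\in\mathbb R^{M\times N}$ has columns $a_i$. For an index set $J$, let $A_J$ be the corresponding submatrix. Let $P_J$ be the orthogonal projection onto its column space, and put $P_J^\perp=I-P_J$. Columns need not be normalized.

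### 2.2. Existing guarantees for OMP

For unit columns, the cumulative coherence is
$$\mu_1(K)=\max_{|J|=K}\ \max_{j\notin J}\ \sum_{i\in J}|\langle a_i,a_j\rangle|.$$
Tropp [4] proved that OMP selects only correct indices on $K$-sparse signals when $\mu_1(K)+\mu_1(K-1)<1$. Random matrices with $O(K^2\log N)$ rows satisfy this condition. Zhang [5] showed that $O(K\log N)$ rows suffice for recovery if $30K$ iterations are allowed.

Necessary conditions for correct selection at later iterations were studied in [6,7]. We borrow from that work the device of adding a much smaller second input, which preserves the early iterations and steers the later ones.

### 2.3. Model-based reconstruction

Model-based algorithms recover tree-sparse signals from $O(K)$ measurements [8], and nearly linear-time versions exist [9]. They work with all $N$ columns, so their guarantees do not cover a restricted search.

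Sparse binary matrices for the tree model are studied in [10], following the expander approach of [11]. Our construction combines the usual expansion argument with level-by-level hashing. The latter is used in group testing [12,13] to keep a tree search from spreading. We know of no earlier lower bound on the false selections of TOMP that holds for all matrices.

## 3. The sparse-tree model

### 3.1. Descendants and ancestors

The indices are the nodes of a complete binary tree with $L\ge2$ levels, with the root at the top. We use the following notation.

- $p(i)$ is the parent of $i$, and $p^k(i)$ is its $k$th ancestor.
- The *history set* $H(i)$ consists of $i$ and its ancestors.
- $D(i)$ consists of $i$ and its descendants, and $D(S)=\bigcup_{i\in S}D(i)$.
- The *height* of $i$ is the number of levels of $D(i)$. Leaves have height 1.
- $\Sigma$ is the leftmost root-to-leaf branch.

A *rooted subtree* is a non-empty set that contains the ancestors of each of its nodes.

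### 3.2. The model

**Definition 3.1.** The class $\mathcal T_K$ consists of the vectors whose support is a rooted subtree with at most $K$ nodes. The class $\mathcal S_K\subset\mathcal T_K$ consists of those for which the largest magnitude on a level decreases strictly from each occupied level to the next.

The class $\mathcal S_K$ is the exactly sparse model of [1, Definition 3.1] on this tree. Our lower bounds use only $\mathcal S_K$, while the upper bound covers all of $\mathcal T_K$.

Two observations will be used repeatedly. First, if $T$ is a rooted subtree with $|T|\le K$, the signals in $\mathcal S_K$ with support $T$ form a non-empty open subset of $\mathbb R^T$. Second, if the support contains $\Sigma$, adding sufficiently small entries at new nodes changes none of the level maxima.

## 4. Tree-based orthogonal matching pursuit

We state the algorithm with a tolerance $\tau$, in the manner of weak greedy algorithms [14].

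**Algorithm 4.1 (TOMP).**

INPUT: $A$, $b$, a look-ahead $1\le d<L$, a relaxation parameter $\alpha\in(0,1]$ and a tolerance $\tau\in[0,1)$.

OUTPUT: a selected set $\Lambda$ and a solution of $A\hat x=b$ supported in $\Lambda$.

PROCEDURE: Start with $\Lambda=\{\text{root}\}$. While $r=P_\Lambda^\perp b\ne0$, do the following.

1. The *candidates* are the nodes outside $\Lambda$ that lie at most $d$ levels below a node of $\Lambda$. For each candidate put $c_j=|\langle r,a_j\rangle|$, and let $c^*=\max_jc_j$.
2. Choose a non-empty set $F$ of candidates, the *finalists*, such that
$$c_j\ge(1-\tau)\alpha c^*\quad(j\in F),\qquad c_j\le(1+\tau)\alpha c^*\quad(j\notin F).\tag{1}$$
3. With $g_j=\|P_{\Lambda\cup H(j)}r\|_2$, select $i\in F$ such that
$$g_i\ge(1-\tau)\max_{j\in F}g_j.\tag{2}$$
4. Replace $\Lambda$ by $\Lambda\cup H(i)$.

A *run* is any complete sequence of permitted choices. An *exact step* takes $F=\{j:c_j\ge\alpha c^*\}$ and maximizes $g_i$ over $F$. This is the step of [1], and it is permitted for every $\tau$. For $\tau=0$, the only freedom is in resolving ties, including equality in (1).

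An iteration is *false* if it selects a node $i\notin\operatorname{supp}x$. A false iteration adds at most $d$ nodes, all on one branch. Any other iteration adds only nodes of the support.

**Definition 4.2.** A matrix is *$m$-reliable* if, for every $x\in\mathcal S_K$, every run on $Ax$

- has at most $m$ false iterations, and
- ends with $\operatorname{supp}x\subseteq\Lambda$ and with the columns of $A_\Lambda$ independent.

Let $m^*$ be the least $m$ for which an $m$-reliable $M\times N$ matrix exists.

The second requirement says that the final linear system determines $x$. Quantifying over all runs counts ties against the algorithm, as in [4,6]. For an $m$-reliable matrix, at every moment of such a run,
$$|\Lambda|\le K+md,\quad\text{and the columns indexed by }\Lambda\cup\operatorname{supp}x\text{ are independent.}\tag{3}$$

## 5. Analysis of TOMP

### 5.1. The coherence condition

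Theorem 6.4 of [1] asserts that TOMP recovers every signal in $\mathcal S_K$ if
$$\alpha\mu_1(K)+\mu_1(K-1)<1.\tag{4}$$
Its proof uses [1, Lemma 6.3] to place the largest coefficient of the residual among the selected nodes and the candidates. However, once the largest coefficient of each level has been selected, the decay assumption does not order the remaining ones. This leads to a counterexample.

**Proposition 5.1.** *Let $d\le L-3\log_2L-8$, $K=2L$ and $M=64L^3$. There is a matrix with unit columns satisfying (4), and a signal in $\mathcal S_K$, on which TOMP fails when it uses exact steps and stops once $|\Lambda|>M/2$.*

**Proof.** Draw $N+1$ independent uniform unit vectors in $\mathbb R^M$. A given inner product has magnitude at least $1/(4L)$ with probability at most $2e^{-2L}$. By a union bound, we can fix vectors for which all these magnitudes are smaller and any $M$ of the vectors are independent. Any $N$ of them then satisfy (4). Use $N$ as columns and call the last one $a$.

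Take $x^0\in\mathcal S_K$ with support $\Sigma$, and put $b^0=Ax^0+\beta a$ with $0<\beta<\min_{i\in\Sigma}|x^0_i|$. For $|\Lambda|\le M/2$ and distinct candidates $j,j'$, consider the equations
$$c_j=0,\qquad c_j=c_{j'},\qquad c_j=\alpha c_{j'},\qquad g_j=g_{j'}.$$
By independence of the columns, each holds only on a null set of data vectors. After moving $\beta$ and $a$ slightly, we may assume that $b^0$ avoids these sets. The exact run on $b^0$, up to the stopping limit, is then unique and is unchanged by small perturbations of $b^0$.

This run examines at most $2^dM\le2^{L-2}$ columns. Choose an unexamined leaf $v\notin\Sigma$ and replace its column by $a$. Extend $x^0$ by the value $\beta$ at $v$ and a small value $\varepsilon>0$ at the other nodes of $H(v)\setminus\Sigma$. The new signal lies in $\mathcal S_K$ and has data $b^0+O(\varepsilon)$. The run is unchanged, so $v$ is never selected. □

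### 5.2. Reconstruction with few false selections

Let $0\le m<K$, and put
$$q=m+1,\qquad \eta=d+K/q,\qquad n=K+qd=q\eta,\qquad B=\lceil220\,L\,\eta^42^\eta q\rceil.$$
Give each level of the tree its own $L$ blocks of $B$ rows. Each node independently chooses one uniform row in each block of its level. Its column has ones in these $L$ rows and zeros elsewhere. Two distinct nodes *collide* if their columns share a row.

**Lemma 5.2.** *With probability at least $2/3$, both of the following hold.*

*(a) Any $n$ or fewer columns are independent.*

*(b) On every rooted subtree with at most $n$ nodes, the graph of collisions contains no forest with $q$ edges.*

**Proof.** (a) A minimal dependent set of $s$ columns lies on one level and uses no row exactly once. Hence at least half of its $sL$ choices repeat an earlier row. For $s\le n$, each choice does so with conditional probability at most $n/B\le1/64$. The probability for a given set is therefore at most $2^{sL}64^{-sL/2}=4^{-sL}$. There are at most $2^{sL}$ sets, and $\sum_{s\ge2}2^{-sL}\le1/12$.

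(b) We count the possible forests. List the $2q$ endpoints, with multiplicity, in depth-first order, and visit them in this order starting at the root. Each leg of the walk goes up some steps and then down some steps. In total there are at most $n$ steps in each direction.

There are at most $\binom{n+2q}{2q}^2$ choices for the lengths and $2^n$ for the downward turns. The endpoints can be paired in $(2q-1)!!\le q^q$ ways.

For a fixed forest, expose the columns outward from one vertex in each component. This shows that all its edges are collisions with probability at most $(L/B)^q$. Since $\eta\ge2$, we have $\binom{n+2q}{2q}\le(e\eta)^{2q}$. The probability that (b) fails is thus at most
$$\left(e^4\eta^42^\eta qL/B\right)^q\le1/4.\qquad\square$$

**Theorem 5.3.** *Let $0\le m<K$ and $\eta=d+K/(m+1)$. There is a binary matrix with*
$$M=O\big((m+1)\,\eta^4\,2^\eta L^3\big)$$
*rows on which every run of TOMP recovers every $x\in\mathcal T_K$ with at most $m$ false iterations. The matrix is $m$-reliable for all $\alpha\in(0,1]$ and $\tau\in[0,1)$.*

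**Proof.** Take a matrix satisfying Lemma 5.2. It has $L^2B$ rows. Let $T=\operatorname{supp}x$, and consider a moment preceded by at most $m$ false iterations. Then $|\Lambda\cup T|\le n$, so these columns are independent. In particular, $r=0$ exactly when $T\subseteq\Lambda$.

Suppose that $r\ne0$. Let $V$ be the part of $T\setminus\Lambda$ on the topmost level that this set meets. All nodes of $V$ are candidates. Different levels use different rows, so
$$\sum_{v\in V}x_v\langle r,a_v\rangle=\|P_\Lambda^\perp A_Vx_V\|_2^2>0.$$
Thus $c^*>0$, and the selected node $i$ has $c_i>0$ by (1).

The residual lies in the span of the columns indexed by $\Lambda\cup T$. If the iteration is false, then $i\notin\Lambda\cup T$, so $i$ collides with a node of $\Lambda\cup T$. Record one such edge. Its endpoint $i$ occurs in no edge recorded earlier, so the recorded edges form a forest.

After $q$ false iterations, this forest would have $q$ edges inside the rooted subtree $\Lambda\cup T$, which has at most $K+qd=n$ nodes. This contradicts Lemma 5.2(b). □

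Here $|\Lambda|\le n\le M/2$, so the stopping limit of [1] is never reached. For fixed $d$ and $m=K-1$, the theorem gives $M=O(K\log^3N)$.

### 5.3. Reconstruction without false selections

Both lower bounds use the fact that $d$ visible coefficients can cancel the correlations produced by a node just beyond the search.

**Lemma 5.4.** *Let $\Lambda$ be a rooted subtree with $p^{d+1}(i)\in\Lambda$ and $p^d(i)\notin\Lambda$. Put*
$$Z=\{i,p(i),\dots,p^d(i)\},\qquad u=P^\perp_{\Lambda\cup H(p(i))}a_i.$$
*Suppose that $\langle u,a_j\rangle\ne0$ for some candidate $j$. Then there is a non-empty open set of $z\in\mathbb R^Z$ such that $P_\Lambda^\perp Az\neq0$ and, when the residual is a positive multiple of this vector, TOMP next selects a node outside $Z$.*

**Proof.** The vector $u$ is a combination of columns in $\Lambda\cup Z$ and is orthogonal to those in $\Lambda$. Hence $u=P_\Lambda^\perp Az^0$ for some $z^0\in\mathbb R^Z$.

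For the residual $u$ we have $c^*>0$. The node $i$ is not a candidate, and every other $v\in Z$ has $c_v=0$. The inequalities $c_v<(1-\tau)\alpha c^*$ persist near $z^0$ and are invariant under scaling. □

**Theorem 5.5.** *Let $A$ be $0$-reliable for some $\alpha\in(0,1]$ and $\tau\in[0,1)$.*

*(a) If $K\ge3L$, then $M\ge2^{L-d-1}$.*

*(b) If $K\ge2^{d+1}L$, then $A$ has rank $N$.*

**Proof.** Runs with tolerance zero are permitted for every tolerance, so we may take $\tau=0$. In both cases $K\ge3L$.

Call $i$ *far* if $p^d(i)$ exists and is not in $\Sigma$. For far $i$, put
$$u_i=P^\perp_{\Sigma\cup H(p(i))}a_i.$$
This vector is non-zero by (3). We claim that
$$\langle u_i,a_j\rangle=0\quad\text{if }j\notin D(p^d(i))\text{ or if }j\text{ is on a level above }i.\tag{5}$$

Fix $i$ and suppose that $j$ is a topmost counterexample. Then $u_i$ is orthogonal to the columns of all proper ancestors of $j$. Let $T=\Sigma\cup H(p^{d+1}(i))$, and add $H(p(j))$ to $T$ if $j\notin D(p^d(i))$.

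The set $T$ avoids $D(p^d(i))$, and its columns are orthogonal to $u_i$. When $\Lambda=T$, the node $j$ is a candidate. Lemma 5.4 therefore applies with $u=u_i$. Choose $z$ in its open set with no zero entry on $Z$.

Take $x\in\mathcal S_K$ with support $T$. Since $|T\cup Z|\le3L$, we have $x+\varepsilon z\in\mathcal S_K$ for small $\varepsilon>0$. There are finitely many sequences of choices, so one of them is a run on $A(x+\varepsilon z)$ for a sequence $\varepsilon\to0$.

The inequalities (1) and (2) pass to the limit. Hence the same choices, up to the first time that $P_\Lambda^\perp Ax=0$, form a run on $Ax$. That time exists because the perturbed run eventually contains $T$. By $0$-reliability, $\Lambda=T$ at that time. The perturbed residual is then $\varepsilon P_T^\perp Az$, and Lemma 5.4 makes the next iteration false. This contradiction proves (5).

(a) Choose one leaf below each node of height $d+1$ outside $\Sigma$. By (5), the resulting $2^{L-d-1}-1$ vectors $u_i$ are pairwise orthogonal. They are also orthogonal to the non-zero root column.

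(b) Suppose that $Ay=0$ with $y\ne0$. The nodes that are not far form a rooted subtree with at most $2^dL$ nodes, so their columns are independent. We can therefore choose a deepest far node $i$ with $y_i\ne0$.

Let $W=\{v:p^d(v)=p^d(i)\}$. Proper descendants of $W$ are far and deeper than $i$, so $y$ vanishes on them. For every $v'\in W$, (5) gives
$$0=\langle u_{v'},Ay\rangle=\Big\langle u_{v'},\sum_{v\in W}y_va_v\Big\rangle=\Big\langle u_{v'},\sum_{v\in W}y_vu_v\Big\rangle.$$
Thus $\sum_{v\in W}y_vu_v=0$. This is a non-trivial dependence among the columns of the rooted subtree $\Sigma\cup\bigcup_{v\in W}H(v)$. That subtree has at most $2L+2^{d+1}\le K$ nodes, contrary to (3). □

### 5.4. A lower bound for every matrix

Throughout this subsection, $\tau>0$, the matrix $A$ is $m$-reliable, and $q=m+1$. We force false iterations one after another. When no further one can be forced, many orthogonality relations must hold, and these require many rows.

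Call $(T,\Lambda,f)$ a *position* if there is a signal $x\in\mathcal S_K$ with support $T\supseteq\Sigma$ and a run on $Ax$ with the following properties:

- It ends at $\Lambda$ and has $f$ false iterations.
- Its choices also begin a run on $Ax'$ for every $x'$ in a neighbourhood of $x$ in $\mathbb R^N$.

**Lemma 5.6.** *(a) Every rooted subtree $T\supseteq\Sigma$ with $|T|\le K$ is the support in some position.*

*(b) Let $(T,\Lambda,f)$ be a position. Let $Z$ be disjoint from $\Lambda$, with $T\cup Z$ a rooted subtree of at most $K$ nodes. Then the columns in $\Lambda\cup Z$ are independent. For almost every $z\in\mathbb R^Z$, there is a position $(T\cup Z,\Lambda',f')$ whose run continues the old run from a positive multiple of $P_\Lambda^\perp Az$. Either $f'>f$, or $f'=f$ and $\Lambda'=\Lambda\cup Z$.*

**Proof.** We begin with (b), which is trivial if $Z$ is empty. Choose $z$ with no zero entry, outside the kernels of all non-zero linear forms
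$$z\mapsto\langle Az,P_J^\perp a_v\rangle,$$
where $J$ is any index set and $v\in Z$. This excludes finitely many hyperplanes.

For small $\varepsilon>0$, the signal $x+\varepsilon z$ lies in $\mathcal S_K$, and the old choices begin a run for it. Independence follows from (3). Complete this run by exact steps.

At a new step with selected set $J$, the residual is $\varepsilon P_J^\perp Az\ne0$. A topmost node $v$ of $Z\setminus J$ is a candidate, and $P_J^\perp a_v\ne0$ by (3). The associated linear form is non-zero, as evaluation at the unit vector $e_v$ shows. Hence $c^*\ge c_v>0$.

The selected node $i$ therefore has $c_i>0$, and so $g_i>0$. Since $\tau>0$, all inequalities in (1) and (2) are strict at this step. They persist under small changes of the signal, so we have a position.

The old false iterations remain false because $Z\cap\Lambda=\emptyset$. If there is no new one, the run adds exactly the nodes of $Z$.

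For (a), apply the same hyperplane argument from the first step, with $Z=T\setminus\{\text{root}\}$. Choose the signal in the open set of members of $\mathcal S_K$ with support $T$. □

**Lemma 5.7.** *Let $T_0\supseteq\Sigma$ be a rooted subtree. Let $U,U'$ be sets of nodes outside $T_0$ whose parents lie in $T_0$, possibly with $U=U'$. Suppose that their nodes have heights $h>d$ and $h'$, respectively, and that*
$$|T_0|+q(h+h')\le K.$$
*Then there is a rooted subtree $\Lambda\supseteq T_0$ with*
$$|\Lambda|\le K+md,\qquad|\Lambda\cap(U\cup U')|\le3m,$$
*and with the following property. Whenever $p^d(i)\in D(U\setminus\Lambda)$, the vector $u_i=P^\perp_{\Lambda\cup H(p(i))}a_i$ is non-zero and*
$$\langle u_i,a_j\rangle=0\qquad\text{for all }j\in D(U'\setminus\Lambda)\setminus D(p^d(i)).\tag{6}$$

**Proof.** Say that a position $(T,\Lambda,f)$ *has stage $k$* if
$$T\supseteq T_0,\qquad|T|\le|T_0|+k(h+h'),\qquad|T\cap(U\cup U')|\le2k,\qquad f\ge k.$$
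Stage 0 is attained by Lemma 5.6(a), and no stage exceeds $m$. Take a position of the largest possible stage $k$. Its support can be enlarged by $h+h'$ nodes without exceeding $K$.

A branch contains at most one node of $U\cup U'$. Hence $\Lambda$ contains at most $2k+m\le3m$ of these nodes. The bound on $|\Lambda|$ is (3). Lemma 5.6(b) with $Z=H(i)\setminus T_0$ shows that $u_i\ne0$.

Suppose that (6) fails for some $i$, and take a topmost offending $j$. Put
$$Z_1=\big(H(p^{d+1}(i))\cup H(p(j))\big)\setminus T_0,\qquad Z_2=\{i,p(i),\dots,p^d(i)\}.$$
These sets are disjoint from each other and from $\Lambda$. Together they have at most $h+h'$ nodes, of which at most two lie in $U\cup U'$. By the choice of $j$, all columns in $Z_1$ are orthogonal to $u_i$.

Extend the position by $Z_1$ using Lemma 5.6(b). If a new false iteration occurs, we have reached stage $k+1$.

Otherwise the selected set is $\Lambda\cup Z_1$. Now $j$ is a candidate, and Lemma 5.4 applies with $u=u_i$. Extend by $Z_2$, taking $z$ in the open set of that lemma and outside the exceptional null set of Lemma 5.6. The first new iteration is false, so we again reach stage $k+1$. Both cases contradict maximality. □

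For sets of nodes $X,Y$, put
$$\rho(X,Y)=\operatorname{rank}(A_X^{\mathsf T}A_Y).$$
This quantity is monotone and subadditive in each argument, and is at most $\min(|X|,|Y|)$.

Suppose that $D(U)$ and $D(U')$ are disjoint in Lemma 5.7. By induction down the tree, each column in $D(U\setminus\Lambda)$ is a combination of the vectors $u_i$, the columns in $\Lambda$, and the columns in the top $d$ levels of $D(U)$. Therefore (6) gives
$$\rho\big(D(U\setminus\Lambda),D(U'\setminus\Lambda)\big)\le K+md+2^d|U|.\tag{7}$$

The subtrees that $\Lambda$ has entered are not covered by (7). We treat them recursively. Fix integers $t\ge3$ and $w>t+d$ such that
$$q\,2^w\le2^{L-1},\qquad 3L+q\,(2w+2^{t+1})\le K.\tag{8}$$
Put $\kappa=\lfloor\log_2q\rfloor$. A *group* is the set of all $2^\kappa$ nodes of height $w$ in $D(v)$, where $v\notin\Sigma$ has height $w+\kappa$. The number of groups is $2^{L-w-\kappa}-1\ge2^{L-w-\kappa-1}$.

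**Lemma 5.8.** *Let $G$ be a group.*

*(a) For every other group $G'$, we have $\rho(D(G),D(G'))\le\rho_*:=2^{d+1}K\,5^{2w/t}$.*

*(b) We have $\operatorname{rank}A_{D(G)}\ge R:=2^{\kappa+w-d-3}$.*

**Proof.** (a) Let $S\subseteq D(G)$ consist of at most $q$ nodes of height $h$, and let $S'\subseteq D(G')$ consist of at most $q$ nodes of height $h'$. We prove by induction on $h+h'$ that
$$\rho(D(S),D(S'))\le2^{d+1}K\,5^{(h+h')/t}.\tag{9}$$
Taking $S=G$ and $S'=G'$ then gives (a).

If $\min(h,h')\le t+d$, the rank is at most $q2^{t+d}\le2^{d-1}K$ by (8).

Otherwise, let $U$ and $U'$ be the descendants exactly $t$ levels below $S$ and $S'$. Let $T_0$ consist of $\Sigma$ and all proper ancestors of $U\cup U'$. The proper ancestors of $U$ comprise

- at most $L$ nodes of height greater than $w+\kappa$;
- at most $q$ nodes of heights $w+1,\dots,w+\kappa$;
- at most $q(w-h)$ nodes of heights $h+1,\dots,w$;
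- at most $q(2^t-1)$ nodes of heights $h-t+1,\dots,h$.

The corresponding count holds for $U'$, so
$$|T_0|\le3L+q(2w-h-h'+2^{t+1})\le K-q(h+h').$$
Lemma 5.7 therefore applies to $U,U'$, whose heights are $h-t$ and $h'-t$.

Split $D(S)$ into its top $t$ levels, $D(U\cap\Lambda)$ and $D(U\setminus\Lambda)$, and split $D(S')$ likewise. By (7),
$$\begin{aligned}\rho(D(S),D(S'))\le{}&\rho(D(U\cap\Lambda),D(S'))+\rho(D(S),D(U'\cap\Lambda))\\&+q2^{t+1}+K+md+q2^{t+d}.\end{aligned}$$
Since $q2^{t+1}\le K$ and $t\ge3$, the second line is at most $K(2+d/16+2^{d-1})\le2^{d+1}K$.

The sets $U\cap\Lambda$ and $U'\cap\Lambda$ have fewer than $3q$ nodes in total. They can be split into at most four sets, each of at most $q$ nodes and each contained in $U$ or in $U'$. Applying the induction hypothesis to these sets bounds the rank by
$$2^{d+1}K\left(1+4\cdot5^{(h+h')/t-1}\right).$$
This implies (9), because $h+h'\ge t$.

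(b) Apply Lemma 5.7 with $U=U'$ equal to the descendants exactly $t$ levels below $G$. Take $T_0$ to be $\Sigma$ together with their proper ancestors. The count above verifies the size condition.

Since $|U|=2^{\kappa+t}>4q$, at least a quarter of $U$ lies outside $\Lambda$. Thus $D(U\setminus\Lambda)$ has at least
$$2^{\kappa+t-2}\,2^{w-t-d-1}=R$$
nodes of height $d+1$. Choose one leaf $i$ below each of them. By (6), the vectors $u_i$ are pairwise orthogonal. They are non-zero and lie in the column space of $P_\Lambda^\perp A_{D(G)}$, which proves (b). □

**Theorem 5.9.** *Let $\tau>0$, let $A$ be $m$-reliable, and put $q=m+1$. For all integers $t\ge3$ and $w>t+d$ satisfying (8),*
$$M\ge\min\left\{2^{-d-5}N,\ \ 2^{-3d-11}\,\frac{q^2}{K}\,2^{\,2w(1-(\log_25)/t)}\right\}.\tag{10}$$

**Proof.** Number the groups $G_1,G_2,\dots$, and let $X_k$ be the column space of $A_{D(G_k)}$. By Lemma 5.8, $X_k$ contains a subspace of dimension at least $R-(k-1)\rho_*$ that is orthogonal to $X_1,\dots,X_{k-1}$.

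These subspaces are mutually orthogonal. Their dimensions are at least $R/2$ for $k\le\lceil R/(2\rho_*)\rceil$. Hence
$$M\ge\frac R2\min\left\{2^{L-w-\kappa-1},\ \frac{R}{2\rho_*}\right\}.$$
Substitute the values of $R$ and $\rho_*$, and use $2^\kappa>q/2$. □

### 5.5. The sharp trade-off

**Theorem 5.10.** *Let $\alpha\in(0,1]$, $\tau\in(0,1)$, $M>K$ and $\lambda=\log_2(M/K)$. Suppose that $L\to\infty$ with*
$$L=o(K),\qquad d+\log L=o(\lambda),\qquad M\le2^{-d-6}N.$$
*Then, uniformly in $\alpha$ and $\tau$,*
$$m^*=(1+o(1))\,\frac{K}{\log_2(M/K)}.$$

**Proof.** Fix $\varepsilon\in(0,1)$. Since $\lambda<L$, we have $K/\lambda\to\infty$.

For the upper bound, take $m+1=\lceil(1+\varepsilon)K/\lambda\rceil$ in Theorem 5.3. Then $\eta\le d+\lambda/(1+\varepsilon)$. The number of rows is at most
$$K\,2^{\lambda/(1+\varepsilon)+o(\lambda)},$$
which is eventually less than $M$. Add zero rows to obtain an $M\times N$ matrix.

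For the lower bound, put
$$q=\lfloor(1-\varepsilon)K/\lambda\rfloor,\qquad w=\lceil(1+\varepsilon)\lambda/2\rceil,$$
and suppose that a $(q-1)$-reliable matrix exists. Choose a constant $t\ge3$ with
$$(1+\varepsilon)\big(1-(\log_25)/t\big)\ge1+\varepsilon/2.$$
Eventually $t+d<w\le\lambda$, so $q2^w\le M\le2^{L-1}$. Also
$$3L+q(2w+2^{t+1})\le(1-\varepsilon^2+o(1))K.$$
Thus (8) holds. The first term in (10) exceeds $M$ by assumption. The second is at least $K2^{(1+\varepsilon/2-o(1))\lambda}$, which also exceeds $M$. This contradiction gives $m^*\ge q$. Letting $\varepsilon\to0$ completes the proof. □

## 6. Discussion

**Comparison with OMP.** Take $K=\lfloor N^{1/4}\rfloor$, a fixed $d$, and $M$ a sufficiently large multiple of $K^2\log N$. OMP makes no false selection on a suitable matrix. With any positive tolerance, no matrix of this size lets TOMP guarantee fewer than $(1-o(1))K/\log_2K$. Within the range of Theorem 5.10, neither $\alpha$ nor $d$ affects the leading term.

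**The tolerance.** Proposition 5.1 and Theorems 5.3 and 5.5 hold for $\tau=0$. In Section 5.4, a positive tolerance serves only to keep later, smaller coefficients from overturning earlier ties in Lemma 5.6.

For $\alpha=1$, generic column norms serve the same purpose. Fix any $A$ and replace it by $A\Delta$, with $\Delta$ positive and diagonal. In the variable $y=\Delta z$, the correlations in Lemma 5.6 are proportional to $\Delta_{jj}|\psi_j(y)|$, where the linear forms $\psi_j$ do not depend on $\Delta$. For almost every $\Delta$, no two non-zero forms $\Delta_{jj}\psi_j$ agree up to sign. For almost every $z$, the positive maximum $c^*$ is then attained only once, and each step is stable.

Hence Theorem 5.9 also holds for $\tau=0$ and $\alpha=1$, for almost every column rescaling of every matrix. We have not proved it for $\tau=0$ in full generality.

**The signals.** The lower bounds use coefficients on widely separated scales, and allow a small coefficient above a larger one. The model of [1] permits both. The bounds do not address typical signals or signals that decay along every branch, and they do not conflict with the experiments in [1]. Our upper bound concerns noiseless data. We have not determined $m^*$ when $M/K$ is only polylogarithmic in $N$.

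## 7. Concluding remarks

Under level-wise decay, once $K\ge2^{d+1}L$, no compressive matrix guarantees that TOMP selects only correct nodes. Uniform recovery is nevertheless possible with nearly linearly many measurements for fixed $d$, provided that false selections are accepted. For any positive tolerance, Theorem 5.10 determines their optimal number in its stated range, including the leading constant.
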